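# Testing the Multinomial Model from the Totals Alone: the Uniform Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *totals* of $r$ independent count vectors, each with $k$ cells and $n$ trials, are sufficient under the multinomial model, but not once the uniform distribution is admitted as an alternative. This report determines how much evidence against the model they retain. They retain none if and only if $r=1$, $n=1$, or $r=n=2$. For fixed $k,r\ge2$, the most powerful level $\alpha$ test based on the totals has power
$$\alpha+(C+o(1))\,(n\log n)^{-(k+r-2)/2}.$$
The constant $C$ is found explicitly for all $k,r,\alpha$. For the $2\times2$ table it is $\pi^2\alpha(1-\alpha)(2-\alpha)/6$.

## 1. The evidence in the totals.

For $k\ge2$, let $\mathcal S_{k,n}$ be the set of nonnegative integer $k$-vectors with sum $n$, and let $\mathcal P_k$ be the probability simplex. Let $\mathbf X_1,\dots,\mathbf X_r$ be independent and identically distributed on $\mathcal S_{k,n}$, and regard them as the rows of an $r\times k$ table. In his study of pure significance tests, Perlman (2024, §8) considers the problem
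$$H_{\rm mult}:\mathbf X_i\text{ is multinomial}\quad\text{vs.}\quad H_{\rm unif}:\mathbf X_i\text{ is uniform on }\mathcal S_{k,n}.$$
He points out that reduction to the column totals $\mathbf S=\sum_i\mathbf X_i$ loses information, and he proposes combining a conditional test with a test based on $\mathbf S$. We ask how much information the reduction *keeps*.

Put $N=rn$. Under $H_{\rm mult}$, $\mathbf S$ has the multinomial probability mass function (pmf) $f_{\mathbf p}$ with $N$ trials and unknown $\mathbf p\in\mathcal P_k$. Denote its pmf under $H_{\rm unif}$ by $Q$. For $0<\alpha<1$, the greatest power available from the totals is
$$\beta_n(\alpha)=\max\{\mathrm E_Q\phi(\mathbf S)\mid 0\le\phi\le1,\ \mathrm E_{\mathbf p}\phi(\mathbf S)\le\alpha\ \ \forall\,\mathbf p\in\mathcal P_k\}.\tag{1}$$

The information in the margins of a table is an old topic. Good (1976) evaluated it under symmetric Dirichlet priors, and his calculations suggested that it is small. Plackett (1977) and Chernoff (2004) studied the $2\times2$ case. The uniform distribution on tables was used as an alternative by Diaconis and Efron (1985). The closest recent work is that of Giuffrida, Garlaschelli and Grünwald (2025), who give theoretical and numerical evidence that conditioning on the totals produces nearly optimal e-values. I know of no earlier determination of when $\beta_n(\alpha)=\alpha$, or of the order of $\beta_n(\alpha)-\alpha$.

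Section 2 relates (1) to multinomial mixtures. Proposition 3.1 lists the cases in which the totals are useless. The main result, Proposition 4.1, gives the exact asymptotic value of $\beta_n(\alpha)-\alpha$ for every shape of table. It is illustrated in Section 5 and proved in Section 6 from three lemmas, whose proofs are in the Appendix.

## 2. Some geometry of multinomial mixtures.

**Lemma 2.1.** If $Q$ is a mixture of the $f_{\mathbf p}$, then $\beta_n(\alpha)=\alpha$ for all $\alpha$. Otherwise $\beta_n(\alpha)>\alpha$ for all $\alpha$.

**Proof.** In the first case, the power of a test is an average of its null rejection probabilities. In the second, $Q$ can be separated from the compact convex set of mixtures. Thus some $\psi$ satisfies $\mathrm E_{\mathbf p}\psi\le0<\mathrm E_Q\psi$ for all $\mathbf p$. Take $\phi=\alpha+\epsilon\psi$ with $\epsilon>0$ small. $\square$

Let $h_n(\mathbf z)$ be the sum of all monomials of degree $n$ in $z_1,\dots,z_k$. The generating function of $Q$ is $h_n^r/Z$, where $Z=\binom{n+k-1}{k-1}^r$. Hence $Q$ is a mixture iff
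$$h_n(\mathbf z)^r=\int_{\mathcal P_k}(\mathbf p\cdot\mathbf z)^N\,d\mu(\mathbf p)\tag{2}$$
for some finite positive measure $\mu$. See Reznick (1992) for such representations by powers of linear forms.

## 3. When the totals are useless.

**Proposition 3.1.** For every $k\ge2$ and $0<\alpha<1$, $\beta_n(\alpha)=\alpha$ iff $r=1$, $n=1$, or $r=n=2$.

**Proof.** For $n=1$, (2) is immediate. For $r=1$ it is the classical Dirichlet integral, with $\mu$ uniform. For $r=n=2$, let $B_1,\dots,B_k$ be independent Bernoulli$(u)$ variables. Then
$$h_2(\mathbf z)^2=\int_0^1\mathrm E\Big(\sum_jB_jz_j\Big)^4\,\frac{du}u,$$
because on both sides the monomials of types $z_1^4,\ z_1^3z_2,\ z_1^2z_2^2,\ z_1^2z_2z_3,\ z_1z_2z_3z_4$ have coefficients $1,2,3,4,6$. This has the form (2). (For $k=2$ it is Candido's identity.)

Conversely, suppose that (2) holds with $n,r\ge2$. Set $z_3=\dots=z_k=0$ to obtain
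$$F(x,y):=h_n(x,y)^r=\int(p_1x+p_2y)^Nd\mu .$$
If $n$ is odd then $h_n(1,-1)=0$, so $F$ and its gradient vanish at $(1,-1)$. Therefore
$$\int(p_1-p_2)^Nd\mu=\int(p_1+p_2)(p_1-p_2)^{N-1}d\mu=0 .$$
One of these integrands is nonnegative, so $p_1=p_2$ a.e. and $F$ is a multiple of $(x+y)^N$. This is impossible, since $h_n(x,1)$ has $n$ distinct roots.

If $n$ is even, use $|p_1-p_2|\le\max(|p_1-\frac12p_2|,\,|p_2-\frac12p_1|)$ to get
$$1=F(1,-1)\le 2F(1,-\tfrac12)=2\Big(\frac{2+2^{-n}}3\Big)^r .$$
The right side is at most $2(3/4)^3<1$ if $n=2$ and $r\ge3$. It is at most $2(11/16)^2<1$ if $n\ge4$. $\square$

**Remark 3.2.** When $r=1$, the power of a test is the uniform average of its null rejection probabilities. By completeness, these are constant only for a constant test. Every other test therefore has power below its size, so the unbiasedness asserted for the likelihood ratio test in Perlman (2024, §4) does not hold. His Proposition 4.2 is unaffected. $\square$

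**Remark 3.3.** By Grünwald, de Heide and Koolen (2024, Theorem 1), the largest expected logarithm of an e-variable is the least Kullback-Leibler divergence of the alternative from a null mixture. By the chain rule, this equals the expected logarithm of the conditional likelihood ratio given $\mathbf S$, plus the least divergence of $Q$ from a mixture of the $f_{\mathbf p}$. Thus the conditional ratio, which is the microcanonical e-variable of Giuffrida et al., is exactly optimal in the three cases of Proposition 3.1 and in no others. $\square$

## 4. The power of the best test.

From now on $k,r\ge2$ are fixed and
$$\rho=k+r-2.$$
A *split* $W=(R,I)$ consists of a nonempty proper set $R$ of rows and a nonempty proper set $I$ of columns. We identify $(R,I)$ with $(R^c,I^c)$. Write $r_1,r_2,k_1,k_2$ for the sizes of $R,R^c,I,I^c$. The set of cells $C_W=(R\times I^c)\cup(R^c\times I)$ has size
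$$r_1k_2+r_2k_1=\rho+(r_1-1)(k_2-1)+(r_2-1)(k_1-1)\ \ge\rho.\tag{3}$$
Let $\mathcal W$ be the set of splits for which equality holds, and define
$$A_W=\frac{(k-1)!^{\,r}}{(k_1-1)!^{\,r_1}(k_2-1)!^{\,r_2}},\qquad \epsilon_W=(-1)^{r_2k_1}.$$

Next, let $u_\alpha$ be the $2\pi$-periodic function equal to $1-\alpha$ for $|x|\le\pi\alpha$ and to $-\alpha$ for $\pi\alpha<|x|\le\pi$. Its periodic $\rho$-th primitive with mean zero is
$$U_\alpha(x)=\frac2\pi\sum_{m\ge1}\frac{\sin(\pi\alpha m)\cos(mx-\rho\pi/2)}{m^{\rho+1}} .$$
Put $M_{\pm1}(\alpha)=\max_x[\pm U_\alpha(x)]>0$.

**Proposition 4.1.** For all $k,r\ge2$ and $0<\alpha<1$,
$$\lim_{n\to\infty}(n\log n)^{\rho/2}\,[\beta_n(\alpha)-\alpha]=\sum_{W\in\mathcal W}A_W\Big[\frac{r_1r_2}{r(\rho-1)}\Big]^{\rho/2}M_{\epsilon_W}(\alpha).\tag{4}$$

The summands are well defined. Passing to $(R^c,I^c)$ leaves $\epsilon_W$ unchanged when $\rho$ is even, while $M_1=M_{-1}$ when $\rho$ is odd.

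**Remark 4.2.** Informally, $Q$ is piecewise polynomial, and its roughest seams lie where the total of the columns in $I$ equals $r_1n$, for $W\in\mathcal W$. A multinomial mixture can imitate a seam only up to frequencies of order $\sqrt{(\log n)/n}$. The nearly optimal tests of Section 6 oscillate just above the critical frequency near the seams, and essentially ignore the data elsewhere. A similar cutoff occurs in Gaussian deconvolution (Carroll and Hall (1988)). $\square$

**Remark 4.3.** The second component of Perlman's combined test depends only on $\mathbf S$. By (4), neither it nor any replacement based on $\mathbf S$ can have power exceeding its level by more than $O((n\log n)^{-\rho/2})$. $\square$

## 5. Three examples.

**Example 1.** If $k=r=2$ there are two splits, each with $A_W=1$ and $\epsilon_W=-1$. Here $U_\alpha$ is smallest at $0$, and summing its series there gives
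$$\beta_n(\alpha)-\alpha\sim\frac{\pi^2\alpha(1-\alpha)(2-\alpha)}{6\,n\log n}.$$

**Example 2.** If $\rho=3$ there are six splits. The limit (4) is $3M_1(\alpha)$ for two trinomial rows and $2M_1(\alpha)/\sqrt3$ for three binomial rows. Here $M_1(\frac12)=\pi^3/48$.

**Example 3.** If $k,r\ge3$, then by (3) $\mathcal W$ consists of the $kr$ splits with $r_1=k_1=1$. The limit is
$$r\,k!\,(k-1)^{r-1}\Big[\frac{r-1}{r(k+r-3)}\Big]^{\rho/2}M_{(-1)^{r-1}}(\alpha).$$

## 6. Proof of Proposition 4.1.

We use the following generalization of Bohr's inequality.

**Hörmander's inequality** (Hörmander (1954)). Let $U$ be a bounded real function on $\mathbb R$ whose distributional Fourier transform vanishes on $(-b,b)$. If $U^{(\rho-1)}$ is locally absolutely continuous and $-\alpha\le U^{(\rho)}\le1-\alpha$ a.e., then $\pm U\le b^{-\rho}M_{\pm1}(\alpha)$.

Write $\mathbf s(I)=\sum_{j\in I}s_j$. Call a quantity *negligible* if it is $O(N^{-L})$ for every $L$. Let $T(\mathbf v,\mathbf s)$ be the number of nonnegative integer tables with row totals $\mathbf v$ and column totals $\mathbf s$, so that $Q(\mathbf s)=T(n\mathbf 1,\mathbf s)/Z$.

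The first step is to smooth $T$ in the *row* totals. Put
$$d=r-1,\qquad\omega=(c\log N/N)^{1/2},$$
where $0<c<1$ is fixed in Lemma 6.1. Frequencies $\theta\in\mathbb R^r$ are taken modulo $\mathbf 1$, and are identified with points of $\mathbb R^d$ by setting $\theta_r=0$. Let $\chi$ be smooth, real and even, supported in $|\theta|<1$, and equal to $1$ near $0$. With $\mathbf v$ ranging over the integer $r$-vectors with sum zero, define
$$\kappa(\mathbf v)=(2\pi)^{-d}\int\chi(\theta/\omega)e^{\mathrm i\theta\cdot\mathbf v}d\theta,\qquad Q^*(\mathbf s)=Z^{-1}\sum_{\mathbf v}\kappa(\mathbf v)\,T(n\mathbf 1+\mathbf v,\mathbf s).$$
Let $\Pi$ be the Dirichlet$(r,\dots,r)$ distribution on $\mathcal P_k$.

**Lemma 6.1.** If $c$ is small enough, there are constants $c_1,c_2>0$ such that, for large $n$,
$$Q^*=\int f_{\mathbf p}\,d\nu_n(\mathbf p)\quad\text{with}\quad c_1\Pi\le\nu_n\le c_2\Pi.$$

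For each $W\in\mathcal W$ fix $\mathbf e_W=\mathbf e_i-\mathbf e_{i'}$ with $i\in R$ and $i'\notin R$. For an integer $|t|\le n/2$, draw a table uniformly from those that vanish on $C_W$ and have row totals $n\mathbf 1+t\mathbf e_W$. Its column totals $\mathbf S^{W,t}$ satisfy $\mathbf S^{W,t}(I)=r_1n+t$. For a function $\psi$ on $\mathcal S_{k,N}$, put
$$\psi_W(x)=\mathrm E\,\psi(\mathbf S^{W,\lfloor x/\omega\rfloor}),\qquad x\in\mathbb R,$$
with $\psi_W(x)=0$ if $|\lfloor x/\omega\rfloor|>n/2$.

**Lemma 6.2.** There are real functions $K_W\in L^1(\mathbb R)$ with
$$\int K_W(x)e^{\mathrm i\xi x}dx=\frac{1-\chi(\xi\mathbf 1_R)}{(\mathrm i\xi)^\rho}\tag{5}$$
such that, uniformly over $|\psi|\le1$,
$$(n\omega)^\rho\sum_{\mathbf s}\psi\,(Q-Q^*)=\sum_{W\in\mathcal W}\epsilon_WA_W\int K_W\psi_W\,dx+o(1).$$

Note that $\chi(\xi\mathbf 1_R)=0$ for $|\xi|\ge1$. Put $\sigma_W^2=r_1r_2/r^2$, and define $b_W>1$ by
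$$c\,\sigma_W^2\,b_W^2=\rho-1.\tag{6}$$

**Lemma 6.3.** Let $\psi$, depending on $n$, satisfy $|\psi|\le1$ and $\int|\mathrm E_{\mathbf p}\psi|\,d\Pi=O(N^{-\rho/2})$. Then $\int\psi_W\,g\,dx\to0$ for every $g$ whose Fourier transform is smooth and compactly supported in $(-b_W,b_W)$.

Since $(n\omega b_W)^2\sim r(\rho-1)\,n\log n/(r_1r_2)$, assertion (4) is equivalent to
$$(n\omega)^\rho[\beta_n(\alpha)-\alpha]\to\sum_{W\in\mathcal W}A_W\,b_W^{-\rho}M_{\epsilon_W}(\alpha).\tag{7}$$
Both halves of (7) start from the identity
$$\mathrm E_Q\psi=\int\mathrm E_{\mathbf p}\psi\,d\nu_n+\sum_{\mathbf s}\psi\,(Q-Q^*).\tag{8}$$

**The upper bound.** Let $\phi$ attain (1) and put $\psi=\phi-\alpha$. Then $\mathrm E_{\mathbf p}\psi\le0\le\mathrm E_Q\psi$. By (8) and Lemmas 6.1 and 6.2,
$$\beta_n(\alpha)-\alpha+c_1\int|\mathrm E_{\mathbf p}\psi|\,d\Pi\ \le\ \sum_{\mathbf s}\psi\,(Q-Q^*)=O((n\omega)^{-\rho}).\tag{9}$$
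In particular, Lemma 6.3 applies.

Pass to a subsequence along which the left side of (7) tends to its upper limit and each $\psi_W$ has a weak* limit $u_W$ in $L^\infty(\mathbb R)$. Then $-\alpha\le u_W\le1-\alpha$, and the Fourier transform of $u_W$ vanishes on $(-b_W,b_W)$. So does that of the bounded function
$$U_W(x)=\int K_W(y)\,u_W(x+y)\,dy .$$
Because $b_W>1$, (5) gives $U_W^{(\rho)}=u_W$. Hörmander's inequality yields $\epsilon_WU_W(0)\le b_W^{-\rho}M_{\epsilon_W}(\alpha)$. Since $\int K_W\psi_W\to U_W(0)$, the upper bound follows from (9) and Lemma 6.2.

**The lower bound.** Call $H=\{\mathbf p\in\mathcal P_k\mid\mathbf p(I)=r_1/r\}$ the *wall* of $W$. Represent all splits with the same wall by the same $I$ and $r_1$, and write $b_H,\epsilon_H$ for their common constants. If $t=o(n)$, then $\mathbf S^{W,t}/N$ converges in law to a distribution $\gamma_H$ that is absolutely continuous on $H$. (For $k=2$, $H$ is a point.) Thus $\gamma_H$ gives no mass to the other walls.

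Fix $0<\delta<1$ and make the following choices.

(i) Take smooth, compactly supported $\zeta_H:\mathbb R^k\to[0,1]$ with $\int\zeta_H\,d\gamma_H>1-\delta$. Their supports are to be disjoint, and each is to miss the other walls.

(ii) Take a translate $u_H$ of a Fejér mean of $u_\alpha$ whose mean-zero periodic $\rho$-th primitive $U_H$ satisfies $|\epsilon_HU_H(0)-M_{\epsilon_H}(\alpha)|<\delta$. This $u_H$ is a trigonometric polynomial with mean zero and values in $(-\alpha,1-\alpha)$.

(iii) Take a smooth $w:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $w(0)=1$.

Put $t_H=\mathbf s(I)-r_1n$, $\ \lambda=N^{1/2+\delta/4}$, $\ \eta=N^{-(1+\delta)(\rho-1)/2}$, and
$$\psi^H(\mathbf s)=\zeta_H(\mathbf s/N)\,w(t_H/\lambda)\,u_H\big((1+\delta)b_H\,\omega\, t_H\big),\qquad\psi=\sum_H\psi^H .$$
We claim that, uniformly in $\mathbf p$,
$$|\mathrm E_{\mathbf p}\psi^H|\le\eta\,1\{|N\mathbf p(I)-r_1n|\le2\lambda\}+\text{a negligible term}.\tag{10}$$

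When the indicator is $0$, this follows from Hoeffding's inequality. Otherwise, express $\zeta_H(\mathbf s/N)w(t_H/\lambda)$ as a Fourier integral. Its spectral measure has bounded total variation, of which a negligible part lies outside the ball of radius $N^{-1/2}$. So it suffices to bound $\mathrm E_{\mathbf p}e^{\mathrm i\xi\cdot\mathbf S}$ for $\xi=m(1+\delta)b_H\omega\mathbf 1_I+O(N^{-1/2})$ and finitely many integers $m\ne0$. Keeping only the pairs separated by $I$, and using (6), we find
$$|\mathrm E_{\mathbf p}e^{\mathrm i\xi\cdot\mathbf S}|=\Big[1-4\sum_{j<j'}p_jp_{j'}\sin^2\frac{\xi_j-\xi_{j'}}2\Big]^{N/2}\le N^{-(1+\delta)^2(\rho-1)/2+o(1)}=o(\eta).$$
This proves (10).

Now define
$$\phi=\alpha+\psi-2\eta\sum_H1\{|t_H|\le3\lambda\}-N^{-\rho}.$$
By (i) and (ii), $0\le\phi\le1$ for large $n$. The test has level $\alpha$ by (10), because $\mathrm P_{\mathbf p}[|t_H|\le3\lambda]\ge\frac12$ whenever the indicator in (10) is $1$.

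Under $H_{\rm unif}$ the pmf of $\mathbf X_1(I)$ is $O(1/n)$, and hence so is that of $\mathbf S(I)$. Also, $\nu_n$ has a bounded density. Therefore the subtracted terms in $\phi$ and the first term of (8) contribute $O(\eta\lambda/N+N^{-\rho})$ to the power. This is $O(N^{-\rho/2-\delta/4})=o((n\omega)^{-\rho})$.

Finally, if $W$ has wall $H$ then $\psi_W(x)\to(\int\zeta_Hd\gamma_H)\,u_H((1+\delta)b_Hx)$ boundedly. Lemma 6.2 and (5) give
$$(n\omega)^\rho[\mathrm E_Q\phi-\alpha]\to\sum_{W\in\mathcal W}A_W\Big(\int\zeta_H\,d\gamma_H\Big)\frac{\epsilon_HU_H(0)}{[(1+\delta)b_H]^\rho}.$$
Letting $\delta\downarrow0$ completes the proof of (7). $\square$

## Appendix

If $\mathbf P\sim\text{Dirichlet}(a_1,\dots,a_k)$ with integers $a_j\ge1$, and $\operatorname{Re}y_j>0$ for all $j$, then
$$\mathrm E\Big(\sum_jP_jy_j\Big)^{-\sum_j a_j}=\prod_jy_j^{-a_j}.\tag{11}$$
This classical identity (see Carlson (1977)) follows by integrating $\prod_jx_j^{a_j-1}e^{-x_jy_j}$ over the positive orthant, first coordinatewise and then radially.

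**Proof of Lemma 6.1.** Let $D_1,\dots,D_k$ be independent and uniform on $\mathcal P_r$. Put
$$z_j=\sum_iD_{ji}e^{\mathrm i\theta_i},\qquad B(\mathbf s)=\prod_j\binom{s_j+r-1}{r-1},\qquad N'=N+kr.$$
A multinomial column with $s_j$ trials and random probability vector $D_j$ is uniform on $\mathcal S_{r,s_j}$. Hence
$$\sum_{\mathbf v}T(\mathbf v,\mathbf s)e^{\mathrm i\theta\cdot\mathbf v}=B(\mathbf s)\,\mathrm E\prod_jz_j^{s_j}.$$
Apply (11) with $y_j=1/z_j$ and $a_j=s_j+r$. This gives $ZQ^*(\mathbf s)=B(\mathbf s)\,\mathrm Eq(\mathbf P)$, where $\mathbf P\sim\text{Dirichlet}(\mathbf s+r\mathbf 1)$ and
$$q(\mathbf p)=(2\pi)^{-d}\int\chi(\theta/\omega)\,e^{-\mathrm in\theta\cdot\mathbf 1}\,\mathrm E\Big[\prod_jz_j^{-r}\Big(\sum_j\frac{p_j}{z_j}\Big)^{-N'}\Big]d\theta .$$
The function $q$ is real because $\chi$ is even. Writing out the Dirichlet density yields
$$ZQ^*=\binom{N'-1}{N}\int f_{\mathbf p}\,q(\mathbf p)\,d\Pi(\mathbf p).$$
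Since $\binom{N'-1}N/Z\asymp N^d$, it remains to show that $N^dq$ lies between two positive constants.

Let $\bar D=\sum_jp_jD_j$. The expression in square brackets equals $e^{\mathrm iN\theta\cdot\bar D}\Phi(\theta,D)$, where $\Phi$ is analytic in $\theta$ near $0$. By Taylor expansion, $\log\Phi$ and its $D$-gradient are $O(|\theta|+N|\theta|^2)$, uniformly in $\mathbf p$ and $D$. Choose $c$ so small that $\Phi$ and $\nabla_D\Phi$ are $O(N^{1/8})$ for complex $|\theta|\le2\omega$. Then
$$q(\mathbf p)=\mathrm E\,J\big(N(\bar D-\mathbf 1/r);D\big),\qquad J(y;D)=(2\pi)^{-d}\int\chi(\theta/\omega)\Phi(\theta,D)e^{\mathrm i\theta\cdot y}d\theta .$$
Here $\int J(y;D)\,dy=1$. Cauchy's estimates and integration by parts give, for every $L$,
$$|J|+|\nabla_DJ|=O\big(N^{1/8}\omega^d(1+\omega|y|)^{-L}\big).\tag{12}$$

By symmetry assume that $p_1\ge1/k$. Condition on $D_2,\dots,D_k$, and put $V=(\mathbf 1/r-\sum_{j\ge2}p_jD_j)/p_1$. The first argument of $J$ is then $Np_1(D_1-V)$, and $D_1$ has density $d!$ on $\mathcal P_r$. By (12), the range $|D_1-V|>N^{-1/4}$ contributes negligibly. There are three cases.

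(a) $V\in\mathcal P_r$ is farther than $N^{-1/4}$ from the boundary. Replacing $D_1$ by $V$ in the second argument of $J$ shows that the conditional expectation is $d!\,(Np_1)^{-d}[1+O(N^{-1/8})]$.

(b) $V\notin\mathcal P_r$ is farther than $N^{-1/4}$ from the boundary. The conditional expectation is negligible.

(c) $V$ is within $N^{-1/4}$ of the boundary. The conditional expectation is $O(N^{1/8-d})$.

Case (a) has probability bounded away from zero, because $|V-\mathbf 1/r|\le k\max_{j\ge2}|D_j-\mathbf 1/r|$. Case (c) has probability $O(N^{-1/4})$. Indeed, if $p_1\ge1-1/(2r)$ then every coordinate of $V$ is at least $1/(2r)$. Otherwise $p_j\ge1/(2rk)$ for some $j\ge2$, and $V$ has a uniformly bounded density. The required bounds on $q$ follow. $\square$

**Proof of Lemma 6.2.** We delete cells by differencing, as in the theory of discrete truncated powers of Dahmen and Micchelli (1988).

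*Step 1: deleting cells.* Extend $T$ by zero to the lattice of integer pairs $(\mathbf v,\mathbf s)$ with equal sums. For a cell $e=(i,j)$, put
$$\nabla_eF(\mathbf v,\mathbf s)=F(\mathbf v,\mathbf s)-F(\mathbf v-\mathbf e_i,\mathbf s-\mathbf e_j).$$
For a set $C$ of cells, put $\nabla_C=\prod_{e\in C}\nabla_e$. Then $T_C:=\nabla_CT$ counts the tables that vanish on $C$.

Let $\|\cdot\|$ denote the $\ell^1$ norm in $\mathbf s$, and suppose that $\mathbf v=n\mathbf 1+O(n^{3/4})$. If $C$ contains a whole row, then $T_C(\mathbf v,\cdot)=0$. Otherwise, if row $i$ has $m_i$ cells outside $C$,
$$\|T_C(\mathbf v,\cdot)\|=\prod_i\binom{v_i+m_i-1}{m_i-1}=O(Zn^{-|C|}).\tag{13}$$
For $C=C_W$ with $W\in\mathcal W$, this norm is asymptotic to $A_WZn^{-\rho}$.

Let $\Lambda_C$ be the lattice generated by the vectors $(\mathbf e_i,\mathbf e_j)$ with $(i,j)\notin C$. Suppose that $|C|=\rho$, $\mathbf u\in\Lambda_C$ and $|\mathbf u|=O(n^{3/4})$. Since $\mathbf u$ is a sum of $O(|\mathbf u|)$ signed generators, (13) applied to the sets $C\cup\{e\}$ gives
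$$\|T_C((\mathbf v,\cdot)+\mathbf u)-T_C(\mathbf v,\cdot)\|=O(|\mathbf u|\,Zn^{-\rho-1}).\tag{14}$$

Regard the cells outside $C$ as the edges of a bipartite graph on the rows and columns. Call $C$ *linked* if all rows lie in one component. If $C$ is not linked and contains no whole row, then the component of any row defines a split $W$ with $C_W\subseteq C$. If also $|C|\le\rho$, then (3) forces $C=C_W$ and $W\in\mathcal W$.

For $i<r$, put $\Delta_iF(\mathbf v,\mathbf s)=F(\mathbf v,\mathbf s)-F(\mathbf v-\mathbf e_i+\mathbf e_r,\mathbf s)$. If $C$ is linked, telescoping along a path from row $i$ to row $r$ gives $\Delta_i=\sum_{e\notin C}\Theta_e\nabla_e$. Here and below, $\Theta$ denotes a finite linear combination of shifts that does not depend on $n$.

Apply this repeatedly, starting from $C=\emptyset$ and leaving a term alone once its $C$ contains a whole row. For each multi-index $\mathbf m$ of order $\rho$ we obtain
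$$\Delta^{\mathbf m}=\sum_C\Theta_{\mathbf m,C}\nabla_C,\tag{15}$$
where every $C$ either contains a whole row, or is linked with $|C|=\rho$, or equals $C_W$ for some $W\in\mathcal W$.

*Step 2: factoring the smoothing error.* The operator $\Delta_i$ has Fourier multiplier $\hat\Delta_i=1-e^{-\mathrm i\theta_i}$. Let $\mathcal K_{\mathbf m}$ be the convolution in $\mathbf v$ whose multiplier on $[-\pi,\pi]^d$ is
$$[1-\chi(\theta/\omega)]\binom\rho{\mathbf m}\overline{\hat\Delta^{\mathbf m}}\Big/\Big(\sum_i|\hat\Delta_i|^2\Big)^{\rho}.$$
By the multinomial theorem and (15),
$$F-\kappa*F=\sum_C\mathcal K_C\nabla_CF,\qquad\mathcal K_C:=\sum_{\mathbf m}\mathcal K_{\mathbf m}\Theta_{\mathbf m,C}.\tag{16}$$

The multiplier vanishes on a ball of radius proportional to $\omega$, so the kernel of $\mathcal K_{\mathbf m}$ sums to zero. Its derivatives of order $l$ are $O(|\theta|^{-\rho-l})$. In a smooth dyadic partition, the piece with $|\theta|\asymp2^j\omega$ therefore has kernel $O((2^j\omega)^{d-\rho}(1+2^j\omega|\mathbf v|)^{-L})$ for every $L$. Write $\mathcal K_CF=\sum_{\mathbf u}\kappa_C(\mathbf u)F(\cdot+\mathbf u)$. Summing over $j$ gives, for every $L$,
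$$\sum_{\mathbf u}|\kappa_C(\mathbf u)|(1+\omega|\mathbf u|)^L=O(\omega^{-\rho}),\tag{17}$$
and the same bound holds for the kernel of $\mathcal K_{\mathbf m}$.

Apply (16) to $T$ at $(n\mathbf 1,\cdot)$. Shifts longer than $n^{3/4}$ contribute negligibly, by (17). This disposes of the sets $C$ that contain a whole row.

If $C$ is linked, then $\Lambda_C$ contains every shift used by $\mathcal K_{\mathbf m}$. The zero sum of the kernel, (14) and (17) show that its term has norm $O(Z(n\omega)^{-\rho-1})$.

If $C=C_W$, then $\Lambda_C$ is the set where $t(\mathbf v,\mathbf s):=\mathbf v(R)-\mathbf s(I)$ vanishes. By (14), each shift $\mathbf u$ may be replaced by $(t(\mathbf u)\mathbf e_W,\mathbf 0)$, with a total error of that same order. Put $\kappa_W(t)=\sum_{t(\mathbf u)=t}\kappa_{C_W}(\mathbf u)$. By (13), uniformly over $|\psi|\le1$,
$$n^\rho\sum_{\mathbf s}\psi\,(Q-Q^*)=\sum_{W\in\mathcal W}A_W\sum_t\kappa_W(t)\,\psi_W(\omega t)+o(\omega^{-\rho}).\tag{18}$$

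*Step 3: identifying $\kappa_W$.* Apply (16) to $F=e^{\mathrm i\xi t(\mathbf v,\mathbf s)}$, with $0<|\xi|\le\pi$. Here $\nabla_eF=0$ for $e\notin C_W$, so only the term $C=C_W$ survives. Thus
$$\sum_t\kappa_W(t)e^{\mathrm i\xi t}=\frac{1-\chi(\xi\mathbf 1_R/\omega)}{(1-e^{-\mathrm i\xi})^{r_1k_2}(1-e^{\mathrm i\xi})^{r_2k_1}} .$$
Because $\rho\ge2$, Fourier inversion and dominated convergence give
$$\omega^{\rho-1}\kappa_W(\lfloor x/\omega\rfloor)\to\epsilon_WK_W(x)$$
uniformly in $x$, where $K_W$ is the inverse transform of the right side of (5). By (17), $K_W$ is integrable and the convergence also holds in $L^1$. Substitution in (18) completes the proof. $\square$

**Proof of Lemma 6.3.** For $l=1,2$, let $\gamma_l$ be the density of the average of $r_l$ independent uniform points of $\mathcal P_{k_l}$. It is bounded, and continuous on the open simplex. (If $k_l=1$, the simplex is a point and this factor is trivial.)

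Fix $x$, and put $t=\lfloor x/\omega\rfloor$ and $m=r_1n+t$. Compare the law of the $I$-part of $\mathbf S^{W,t}$ with the $\gamma_1$-mixture of multinomials with $m$ trials. Both pmfs equal
$$m^{-(k_1-1)}[\gamma_1(\mathbf s/m)+o(1)]$$
for $\mathbf s/m$ in compact subsets of the open simplex. For the first this follows from Riemann sums. The second equals $m!/(m+k_1-1)!$ times the mean of $\gamma_1$ under Dirichlet$(\mathbf s+\mathbf 1)$. By Scheffé's lemma, the total variation distance between the two laws tends to zero. The same holds for the independent $I^c$-part.

Let $E$ be a compact subset of the interior of $\mathcal P_{k_1}\times\mathcal P_{k_2}$, and let $\gamma$ be the product law. For $0\le m\le N$, define
$$\psi^E(m)=\int_E\mathrm E\,\psi\big(\mathrm{Mult}(m,\mathbf y_1),\,\mathrm{Mult}(N-m,\mathbf y_2)\big)\,d\gamma(\mathbf y_1,\mathbf y_2),$$
with independent multinomials, and put $\psi^E=0$ elsewhere. We have shown that
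$$|\psi_W(x)-\psi^E(r_1n+\lfloor x/\omega\rfloor)|\le\gamma(E^c)+o(1).$$
Since $\gamma(E^c)$ can be made arbitrarily small, it suffices to prove that
$$\int\psi^E(r_1n+\lfloor x/\omega\rfloor)\,g(x)\,dx\to0.\tag{19}$$

Under $\Pi$, the variable $\tau=\mathbf p(I)$ is Beta$(rk_1,rk_2)$. It is independent of the normalized $I$- and $I^c$-parts of $\mathbf p$, whose joint density is bounded below on $E$. Given $\tau$, let $Y$ be Binomial$(N,\tau)$. Then $\mathrm E[\psi^E(Y)\mid\tau]$ is the $\gamma$-integral over $E$ of $\mathrm E_{\mathbf p}\psi$ at $\mathbf p=(\tau\mathbf y_1,(1-\tau)\mathbf y_2)$. The hypothesis therefore gives
$$\mathrm E\,\big|\mathrm E[\psi^E(Y)\mid\tau]\big|=O(N^{-\rho/2}).\tag{20}$$

Write $g(x)=\int\hat g(\xi)e^{\mathrm i\xi x}d\xi$, with $\hat g$ supported in $[-b,b]$ and $b<b_W$. Applying (11) to the posterior law of $\tau$ gives $g(\omega(Y-r_1n))=\mathrm E[G(\tau)\mid Y]$, where
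$$G(\tau)=\int\hat g(\xi)\,e^{-\mathrm i\omega\xi(r_1n+rk_1)}\,(1-\tau+\tau e^{-\mathrm i\omega\xi})^{-N'}d\xi .$$
The last factor has modulus $N^{c\tau(1-\tau)\xi^2/2+o(1)}$. By (6), there is an $a\in(0,\frac12)$ such that
$$G(\tau)=O(N^{(\rho-1)/2-a})\tag{21}$$
for $|\tau-r_1/r|\le N^{-1/4}$.

For the remaining $\tau$, write the integrand as $\hat g(\xi)e^{\mathrm iN\omega(\tau-r_1/r)\xi}$ times an analytic factor. That factor is bounded by a fixed power of $N$ on a fixed complex neighborhood of $[-b,b]$. Since $N\omega|\tau-r_1/r|\ge N^{1/4}$ for large $n$, repeated integration by parts shows that $G(\tau)$ is negligible. Thus (21) holds for all $\tau$.

Combining (20) and (21),
$$N\omega\,\mathrm E\big[\psi^E(Y)\,g(\omega(Y-r_1n))\big]=N\omega\,\mathrm E[\psi^E(Y)G(\tau)]=O\big(N^{-a}\sqrt{\log N}\big).$$
Finally, $N\,\mathrm P[Y=m]$ is uniformly bounded, and it tends to a positive constant when $m/N\to r_1/r$. The left side is therefore that constant times the integral in (19), plus $o(1)$. This proves (19). $\square$

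## References

[Ca] Carlson, B. C. (1977). *Special Functions of Applied Mathematics.* Academic Press, New York.

[CH] Carroll, R. J. and P. Hall (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83** 1184-1186.

[Ch] Chernoff, H. (2004). Information for testing the equality of two probabilities, from the margins of the $2\times2$ table. *J. Statist. Plann. Inference* **121** 209-214.

[DM] Dahmen, W. and C. A. Micchelli (1988). The number of solutions to linear Diophantine equations and multivariate splines. *Trans. Amer. Math. Soc.* **308** 509-532.

[DE] Diaconis, P. and B. Efron (1985). Testing for independence in a two-way table: new interpretations of the chi-square statistic. *Ann. Statist.* **13** 845-874.

[GGG] Giuffrida, F., D. Garlaschelli and P. Grünwald (2025). Testing maximum entropy models with e-values. arXiv:2509.01064.

[G] Good, I. J. (1976). On the application of symmetric Dirichlet distributions and their mixtures to contingency tables. *Ann. Statist.* **4** 1159-1189.

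[GHK] Grünwald, P., R. de Heide and W. Koolen (2024). Safe testing. *J. Roy. Statist. Soc. B* **86** 1091-1128.

[H] Hörmander, L. (1954). A new proof and a generalization of an inequality of Bohr. *Math. Scand.* **2** 33-45.

[Pe] Perlman, M. D. (2024). Pure significance tests for multinomial and binomial distributions: the uniform alternative. arXiv:2404.13248.

[Pl] Plackett, R. L. (1977). The marginal totals of a $2\times2$ table. *Biometrika* **64** 37-42.

[R] Reznick, B. (1992). Sums of even powers of real linear forms. *Mem. Amer. Math. Soc.* **96**, no. 463.
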